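# Sequentiality and the Expressive Power of UNION-free SPARQL

Claude

*Autonomous unpublished manuscript*

## Abstract

Distinct answers of a UNION-free SPARQL expression are never compatible. We ask whether this *incompatibility property* is all that distinguishes such expressions. It is not: their answer sets are also *sequential*, i.e. they form the leaves of a decision tree. We work in SPARQL Algebra under set semantics, with boundness and equality filters, and write Ã for the fragment that admits union and projection only in their relational form.

We (a) characterize the queries expressible without union and projection, and show that Ã captures the sequential queries, whereas Ã with the *full* outer join captures the incompatibility property; (b) prove that a query with the incompatibility property and n output variables may need (3/2)^n/(n+1) disjuncts from Ã, while 2^(n−Ω(n/log n)) always suffice; (c) determine the cost of rewriting into Ã: for sequential queries with one always-bound and n further output variables, exactly 2^n − 1 outer joins are needed in the worst case.

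## 1. Introduction

SPARQL is the standard query language for RDF data. Its answers are partial mappings from variables to RDF terms, and two answers of one query may bind different variables. Two operators cause this heterogeneity, namely OPTIONAL and UNION. The first does so in a restrained way: without UNION, any two answers disagree on a variable that both of them bind. This observation goes back to Pérez, Arenas and Gutierrez [13].

Schmidt, Meier and Lausen [15] named it the *incompatibility property*. They used it to separate the union- and projection-free algebra 𝔸⁻ from the full algebra 𝔸, and to justify rewriting rules such as the idempotence of join. The conference version [16] extends it to a larger fragment Ã. An error found in [15] also cast doubt on the union normal form, which writes every expression as a union of UNION-free ones. A correct proof of its existence appears in [14].

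In this paper we study the converse. Suppose that a query has the incompatibility property. Can it be written without UNION? If not, what is the missing condition, and how many disjuncts are needed? If UNION can be removed, how large does the query become?

Earlier work on expressiveness mostly compares sets of operators. SPARQL as a whole has the power of relational algebra [2]. UNION cannot be expressed by the other operators [18], although it is redundant in ASK queries [19]. Kontchakov and Kostylev [8] compare the non-monotone operators and obtain blow-up results under complexity-theoretic assumptions. Closest in spirit is the work of Arenas and Ugarte [3], who match a different semantic property, weak monotonicity, with syntactic fragments. None of these results says which queries can do without UNION, and we are not aware of earlier work on the three questions above.

The missing condition has a counterpart in programming language semantics. Pairwise incompatibility of minimal inputs describes Berry's stable functions, and his well-known example shows that these need not be sequential [4]. Our definition of sequentiality adapts the coherence criterion of Bucciarelli and Ehrhard [5], and Example 1 is Berry's example in SPARQL notation. Pairwise incompatible partial assignments also occur as locally orthogonal events [6] and as disjoint subcubes [9]. The comparison of subcube partitions with decision trees in [9] differs from ours. There a tree may read variables that a subcube leaves free, and the gap in depth is at most quadratic. Here unbound variables cannot be read, and we count trees.

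Our contributions are the following.

- We give semantic characterizations, over finite documents, of 𝔸⁻, of Ã, and of Ã extended by the full outer join. The incompatibility property characterizes the last of these.
- We show that the distance between incompatibility and sequentiality, measured in disjuncts, is exponential. The lower bound carries over to the union normal form. On the positive side, if a query has the incompatibility property and its answers bind at most k variables, then (O(log k))^k disjuncts from Ã suffice, however many variables the query has.
- We find the exact worst-case number of outer joins needed to express a sequential query with an always-bound variable in Ã. The proof also yields SPARQL expressions of size O(n²) that have UNION-free equivalents, but only ones with at least 2^n − 1 OPTIONAL operators. These bounds are unconditional.

**Structure.** Section 2 fixes notation and Section 3 presents the characterizations. Sections 4 and 5 deal with the number of unions and of outer joins, respectively. Section 6 concludes. The proofs are in the appendix.

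## 2. Preliminaries

**RDF and mappings.** We use the setting of [15]. A *document* D is a finite set of RDF triples. A *mapping* μ is a finite partial function from variables to RDF terms; we drop the question mark in front of variables. Two mappings are *compatible*, written μ ∼ ν, if they agree on all variables that both bind. By μ|Y we denote the restriction of μ to Y. For a mapping set Ω and a mapping u we put Ω_u := {μ ∈ Ω : μ ⊇ u}.

**SPARQL Algebra.** A triple pattern t evaluates to ⟦t⟧_D := {μ : dom(μ) = vars(t), μ(t) ∈ D}. Besides union ∪, the operators are

- Ω ⋈ Ω′ := {μ ∪ ν : μ ∈ Ω, ν ∈ Ω′, μ ∼ ν},
- Ω ∖ Ω′ := {μ ∈ Ω : there is no ν ∈ Ω′ with μ ∼ ν},
- Ω ⟕ Ω′ := (Ω ⋈ Ω′) ∪ (Ω ∖ Ω′),
- π_S(Ω) := {μ|S : μ ∈ Ω} and σ_R(Ω) := {μ ∈ Ω : μ satisfies R}.

A filter condition R is a Boolean combination of atoms bnd(x), x = c and x = y. An equality that involves an unbound variable is false. The *full outer join* is the derived operator

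Ω ⟗ Ω′ := (Ω ⟕ Ω′) ∪ (Ω′ ∖ Ω).

A *query* is an expression of the full algebra 𝔸, and its size |Q| is its number of symbols. Queries are *equivalent* if they agree on all documents. Chains of operators associate to the left.

**Variables.** Every answer of Q binds all *safe* variables sv(Q) and only *possible* variables pv(Q). These sets are defined as follows.

| Q | pv(Q) | sv(Q) |
|---|---|---|
| t | vars(t) | vars(t) |
| A ⋈ B | pv(A) ∪ pv(B) | sv(A) ∪ sv(B) |
| A ⟕ B | pv(A) ∪ pv(B) | sv(A) |
| A ∪ B, A ⟗ B | pv(A) ∪ pv(B) | sv(A) ∩ sv(B) |
| A ∖ B, σ_R(A) | pv(A) | sv(A) |
| π_S(A) | pv(A) ∩ S | sv(A) ∩ S |

We call Q a *table* if pv(Q) = sv(Q). All answers of a table have the same domain.

**Fragments.** We consider three fragments.

- 𝔸⁻ consists of the expressions without ∪ and π.
- Ã also admits the union of two tables with the same variables, and π_S(A) for S ⊆ sv(A). Both constructs yield tables. This is essentially the fragment of [16].
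- Ã^⟗ extends Ã by the operator ⟗.

For fresh z, z′, z″ we have A ∖ B ≡ σ_{¬bnd(z)}(A ⟕ (B ⋈ (z,z′,z″))). Hence, up to a linear change in size, the projection-free queries are the SPARQL expressions over AND, FILTER, OPTIONAL and UNION, and 𝔸⁻ corresponds to the UNION-free ones.

**General mathematical notation.** We write [n] for {1,…,n}, C(n,h) for binomial coefficients, and X − Y for ordinary set difference. Logarithms are binary.

## 3. Sequential Queries

**Definition 1.** A *splitting variable* of a mapping set Γ is a variable that all members of Γ bind and on which they do not all agree. A mapping set has the *incompatibility property* if each of its two-element subsets has a splitting variable. It is *sequential* if each subset with at least two elements has one. A query has one of these properties if its result has it on every document. □

A member of a sequential set can be read completely, one variable at a time, without ever asking for a variable that it leaves unbound. One asks for a splitting variable of the remaining candidates until a single candidate is left.

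**Example 1.** Let 0, 1 and p be IRIs, and consider

σ_{x=0 ∧ y=1}(x,p,y) ∪ σ_{y=0 ∧ z=1}(y,p,z) ∪ σ_{z=0 ∧ x=1}(z,p,x).

If (0,p,1) ∈ D, the answers are {x↦0, y↦1}, {y↦0, z↦1} and {z↦0, x↦1}. Otherwise there are none. Any two answers conflict, but no variable is bound by all three. So the query has the incompatibility property and is not sequential. □

In 𝔸⁻, values can only be obtained by matching whole triple patterns. We say that a pattern t *supports* Γ in D if every μ ∈ Γ binds vars(t) and satisfies μ(t) ∈ D.

**Definition 2.** A query Q is *pattern-sequential* if there are a finite set 𝒯 of triple patterns and a pattern t₀ ∈ 𝒯 such that, for every document D:

- (P0) t₀ supports ⟦Q⟧_D;
- (P1) for μ ∈ ⟦Q⟧_D, each variable bound by μ occurs in a pattern from 𝒯 that supports {μ};
- (P2) for Γ ⊆ ⟦Q⟧_D with |Γ| ≥ 2, some splitting variable of Γ occurs in a pattern from 𝒯 that supports Γ. □

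Let 𝒯(Q) be the set of patterns formed from pv(Q) and the constants of Q. For satisfiable Q one may always take 𝒯 = 𝒯(Q) (Lemma 2 in the appendix).

**Theorem 1.** A query Q is equivalent to an expression

1. of 𝔸⁻ if and only if it is pattern-sequential;
2. of Ã if and only if it is sequential;
3. of Ã^⟗ if and only if it has the incompatibility property.

In each case the expression can be chosen of size 2^poly(|Q|). □

The difference between the last two cases lies in the asymmetry of ⟕. Every answer of A ⟕ B contains an answer of A, which can be read first and which determines whether an answer of B follows. In A ⟗ B neither operand has to be present.

**Example 2.** The query

σ_{y=a}((x,p,y) ⋈ (x,q,u)) ∪ σ_{y=b}((x,p,y) ⋈ (x,r,v)),

with variables x, y, u, v, is pattern-sequential: after matching (x,p,y), the value of y identifies the branch. So its union can be eliminated. In contrast, (x,p,y) ∪ (x,q,y) is sequential but violates (P2) on {(1,p,1), (2,q,2)}. □

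For queries without negation, the characterizations lead to a decision procedure.

**Theorem 2.** For each of 𝔸⁻, Ã and Ã^⟗, it is undecidable whether a given query has an equivalent in the fragment. For input queries built with ⋈, ∪, σ and π only, each of the three problems is coNP-complete. □

## 4. The Number of Unions

Example 1 shows that incompatibility does not allow us to remove every union. One might still hope that a few disjuncts are enough.

**Definition 3.** The *union width* uw(Q) is the least m such that Q is equivalent to a union of m Ã-expressions. □

If Q has n possible variables, then uw(Q) ≤ 2^n, with one table per domain. Without further assumptions this is optimal. Indeed, the query

U := π_{x₁,…,x_n}((r,a,a) ⟕ (r,p₁,x₁) ⟕ … ⟕ (r,p_n,x_n)),

where r is a variable and a, p₁,…,p_n are distinct IRIs, returns any prescribed finite mapping set over x₁,…,x_n. It suffices to store each mapping under a fresh value of r. In particular, U can return all 2^n restrictions of one total mapping, and these are pairwise compatible.

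This argument is unavailable for queries with the incompatibility property. Nevertheless their union width can be exponential.

**Theorem 3.** Let 1 ≤ h < n/2. There is a query Q with the incompatibility property and n possible variables, all of whose answers bind exactly n − h variables, such that

uw(Q) ≥ C(n,h) / 2^h.

The query can be chosen of size polynomial in n. Alternatively, it can be chosen projection-free. □

The terms C(n,h)/2^h, for 0 ≤ h ≤ n, sum to (3/2)^n and are largest at h = ⌊n/3⌋. For n ≥ 3 this gives

uw(Q) ≥ (3/2)^n / (n+1).

Taking n = 2k − 1 and h = k − 1 instead gives uw(Q) ≥ 2^(k−1)/√k with answers that bind k variables. Since 𝔸⁻ ⊆ Ã, both bounds apply to the number of disjuncts in any union normal form of the projection-free query.

The proof distributes the names of the unbound variables over the values of the bound ones, using Shamir's secret sharing [17] with increasing thresholds. The common variables of two answers always disclose just enough to force a conflict. A sequential reader, however, learns each name too late to benefit much.

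Incompatibility does help, though.

**Theorem 4.** There is an absolute constant c such that the following holds for every query Q with the incompatibility property.

1. If all answers of Q bind at most k variables, where k ≥ 2, then uw(Q) ≤ (c log k)^k.
2. If Q has n possible variables, then uw(Q) ≤ 2^(n−Ω(n/log n)), with an absolute implied constant. □

The first bound does not depend on n. Without incompatibility, C(n,0) + … + C(n,k) disjuncts can be necessary, as a filtered version of U shows. The proof repeatedly applies the theorem of Park and Pham [12] to the domains of the remaining candidates. We take the idea of applying results of this kind to intersecting families from [1]. Note that the disjuncts in Theorem 4 are in Ã, and need not be in 𝔸⁻.

## 5. The Number of Outer Joins

We now turn to queries whose unions can be removed. Theorem 1 does this at exponential cost, and the next result shows that such a cost is unavoidable.

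**Theorem 5.** Let n ≥ 1.

1. Every sequential query with a variable x₀ that all answers bind, and n further possible variables, is equivalent to an Ã-expression with at most 2^n − 1 left outer joins.
2. There is such a query, of size O(n²), for which every equivalent Ã^⟗-expression contains at least 2^n − 1 outer joins, left and full ones counted together.
3. The same lower bound holds for a projection-free query of size O(n²), with 2n + 1 possible variables, that has an equivalent in 𝔸⁻. □

By part 3, UNION can make a SPARQL expression much shorter even where it adds no expressive power: size O(n²) with UNION, at least 2^n − 1 occurrences of OPTIONAL without it.

In the hard queries, the values read so far decide whether the next variable is bound. There are 2^n − 1 such decisions, one for each inner node of a binary tree. A single outer join can make many of them at once, so counting domains gives no useful bound. We use Ramsey theory to find answers on which the behavior of a given expression depends only on their domains. On these answers, an outer join can make m new decisions only if its two operands have m − 1 earlier decisions in common.

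## 6. Conclusion

We have shown that the incompatibility property describes the algebra Ã with the full outer join, and that the left outer join obeys the stronger law of sequentiality. A refinement of this law characterizes UNION-free SPARQL. For query optimization the results delimit what union elimination can achieve. Incompatibility alone may leave exponentially many disjuncts, and complete elimination, where possible, may require exponentially many outer joins.

The bound on outer joins is exact, but our bounds on union width are not. We leave open whether (c log k)^k can be improved to c^k, and whether (2 − ε)^n disjuncts always suffice under the incompatibility property.

## Appendix A. Proofs of the Expressiveness Results

### A.1 Background from First-Order Logic

All queries return ∅ on the empty document, so we consider nonempty documents only. *Formulas* are first-order formulas over the triple relation, equality and constants. Their variables range over the terms occurring in the document.

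A *family* assigns to each document a mapping set over a fixed finite set of variables. It is *definable* if, for each set Y of variables, a formula φ_Y defines its members with domain Y. The next lemma adapts the usual translations between calculus and algebra (cf. [2]).

**Lemma 1.**

1. The answers of a query Q form a definable family. The formulas have size 2^poly(|Q|) and quantifier depth poly(|Q|).
2. Let all answers of A have domain Y, and let φ have free variables in Y and quantifier depth d. Some expression A[φ] of size O(|A|·|φ|·4^d) returns the answers of A that satisfy φ. It is built from copies of A and triple patterns using ⋈, ∖ and σ. It has the same possible variables as A, and it is a table if A is.
3. Every formula with free variables in Y is expressed by a table over Y that lies in Ã and has no outer joins. In particular, every definable family is expressed by a query.
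4. For A ∈ 𝔸⁻ and a definable family F, some A[F] ∈ 𝔸⁻ returns the answers of A that lie in F.

*Proof.* (1) We construct φ_{Q,Y} by induction. For a pattern t it is the corresponding atom if Y = vars(t), and false otherwise. The other cases are:

- A ∪ B: φ_{A,Y} ∨ φ_{B,Y};
- A ⋈ B: the disjunction of φ_{A,Z} ∧ φ_{B,Z′} over all Z ∪ Z′ = Y;
- A ∖ B: φ_{A,Y} ∧ ⋀_Z ¬∃(Z − Y) φ_{B,Z};
- π_S(A): the disjunction of ∃(Z − Y) φ_{A,Z} over all Z with Z ∩ S = Y;
- σ_R(A): φ_{A,Y} ∧ R, after replacing the bnd-atoms and the equalities that mention variables outside Y by their truth values.

The case ⟕ combines the first three. Each operator multiplies the size by 2^O(|Q|) and adds at most |Q| to the depth.

(2) For a triple atom, join A with the corresponding pattern. For an equality, apply a filter. Atoms with a fixed truth value, such as ill-sorted triples, give A or A ∖ A. Put

A[¬φ] := A ∖ A[φ] and A[φ ∧ ψ] := A[φ] ⋈ A[ψ].

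This is correct because compatible mappings with the same domain are equal. For a quantifier, rename its variable y to be fresh and take fresh z, z′. Let A₁, A₂, A₃ be the joins of A with (y,z,z′), (z,y,z′) and (z,z′,y). Put

A[¬∃y φ] := A ∖ A₁[φ] ∖ A₂[φ] ∖ A₃[φ].

The result contains O(|φ|·3^d) copies of A, each joined with O(d+1) patterns.

(3) The table π_x(x,z,z′) ∪ π_x(z,x,z′) ∪ π_x(z,z′,x) binds x to every term of the document. Join these tables for x ∈ Y with π_∅(z,z′,z″), and apply (2).

(4) For each Y ⊆ pv(A), let A_Y be A with a filter that selects domain Y. Subtract all expressions A_Y[¬φ_Y] from A, one after the other. Since A has the incompatibility property (see [15] or the necessity proof below), subtracting some of its answers removes exactly those answers. ∎

### A.2 Proof of Theorem 1

**Lemma 2.** If a satisfiable query Q is pattern-sequential, then it is so with 𝒯 = 𝒯(Q).

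*Proof.* Let 𝒯 and t₀ be as in Definition 2. Given D, choose a sort-preserving permutation g of the RDF terms that fixes the constants of Q, such that g(D) contains no other constant of 𝒯. Then ⟦Q⟧_{g(D)} = g(⟦Q⟧_D).

Let Γ ⊆ ⟦Q⟧_D be nonempty. A pattern from 𝒯 that supports g(Γ) in g(D) can contain only constants of Q and variables from pv(Q). It therefore lies in 𝒯(Q) and supports Γ in D. This transfers (P1) and (P2). Since Q is satisfiable, it also shows t₀ ∈ 𝒯(Q). ∎

**Necessity in (1) and (2).** Let E ∈ 𝔸⁻. Take for 𝒯 the patterns of E, and for t₀ the leftmost one. Conditions (P0) and (P1) follow by an immediate induction.

We prove (P2) by induction too. It is clear for patterns, and σ and ∖ only pass to subsets. Let Γ be a set of at least two answers of A ⋈ B or A ⟕ B. Write each μ ∈ Γ as α_μ ∪ β_μ, with answers α_μ of A and β_μ of B, or as an answer α_μ of A without a compatible partner in B.

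- If the α_μ are not all equal, apply the induction hypothesis to the set of all α_μ.
- If they all equal α, then α has a partner, since otherwise Γ = {α}. So every β_μ exists, and these are not all equal. Apply the induction hypothesis to them.

In both cases, the variable and pattern obtained also work for Γ. The same induction shows that Ã-expressions are sequential, with tables as further base cases.

**Necessity in (3).** Tables have the incompatibility property. The results of ⋈ and ⟕ are subsets of the result of ⟗, so it suffices to treat A ⟗ B, where A and B have the property.

Let μ ∼ ν be answers. If μ comes from A ∖ B, then ν contains no answer of B. So both are answers of A, and μ = ν. The other cases with an unmatched mapping are symmetric. If both come from A ⋈ B, their A-parts coincide and so do their B-parts.

**Sufficiency in (3).** By Lemma 1, the answers with a given domain form a table in Ã. Combine these tables by ⟗. No two distinct answers are compatible, so each ⟗ acts as a union.

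**Sufficiency in (2).** Let X := pv(Q) and Ω := ⟦Q⟧_D, and fix an order on X. If Ω ≠ ∅, we define a tree of mappings whose root is the empty mapping. If Ω = ∅, the tree has no nodes.

A node u ∈ Ω is a leaf; here Ω_u = {u} by incompatibility. For a node u ∉ Ω, let x be the first variable outside dom(u) that all members of Ω_u bind. It exists by sequentiality if |Ω_u| ≥ 2, and trivially if |Ω_u| = 1. The children of u are the mappings u ∪ {x↦μ(x)} for μ ∈ Ω_u.

The leaves are exactly the members of Ω. Siblings have equal domains, and two distinct nodes are compatible only if one is an ancestor of the other.

The nodes with domain Y are definable: take the disjunction, over the orderings of Y, of the statement that the variables are chosen in that order. Let N_Y be the table given by Lemma 1(3). List the subsets of X as Y₀ = ∅, Y₁, Y₂, … by nondecreasing size, and form

N_{Y₀} ⟕ N_{Y₁} ⟕ N_{Y₂} ⟕ … .  (∗)

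Call a node *processed* after step j if its domain is among Y₀,…,Y_j. We claim that the result after step j consists of the processed nodes without processed children. This holds for j = 0.

Let u be in the result after step j, and let w be a compatible node with domain Y_{j+1}. By the ordering, w is a proper descendant of u. It is a child, since otherwise a child of u would be smaller than w and hence processed. Conversely, the parent of each node with domain Y_{j+1} is in the current result. Step j+1 thus replaces exactly these parents by their children, which proves the claim. So (∗) returns Ω.

**Sufficiency in (1).** An unsatisfiable query is equivalent to t ∖ t. Otherwise let 𝒯 = 𝒯(Q), and let X and Ω be as before.

Call a mapping set F a *front* if it has the incompatibility property, Ω_u ≠ ∅ for all u ∈ F, and every answer extends a member of F. The conditions "Ω_u ≠ ∅" and "t supports Ω_u" on a mapping u are definable, so we may use them in Lemma 1(4). By (P0), the expression t₀[Ω_u ≠ ∅] returns a front.

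Suppose that E ∈ 𝔸⁻ returns a front F, and let t ∈ 𝒯. Put

E′ := E ⟕ ( (E[t supports Ω_u] ⋈ t)[Ω_u ≠ ∅] ).

The right operand returns the mappings μ|(dom(u) ∪ vars(t)), where u ∈ F, t supports Ω_u, and μ ∈ Ω_u. Each of them extends its u and is incompatible with the other members of F. Hence E′ replaces every such u by these extensions and keeps the remaining members. The result is again a front.

A *round* performs this step once for every t ∈ 𝒯. Suppose that u passes through a round unchanged. Then no pattern in 𝒯 with a variable outside dom(u) supports Ω_u. By (P2), Ω_u is a singleton, and by (P1) it is {u}.

Thus each member that is not an answer grows in every round, and answers never change. After |X| rounds all members are answers. Every answer extends a member, so by incompatibility the front equals Ω.

**Size.** All formulas used above have size 2^poly(|Q|) and polynomial depth. In (2) and (3) we combine 2^|X| tables. In (1) there are |X|·|𝒯(Q)| steps, a polynomial number, and each multiplies the size by 2^poly(|Q|). ∎

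### A.3 Proof of Theorem 2

By Theorem 1 it suffices to consider the three semantic properties.

**Lower bounds.** For a query P, consider π_∅(P) ⋈ ((x,y,z) ∪ (x′,y′,z′)). If P is unsatisfiable, this query has all three properties. Otherwise it returns distinct compatible answers on some document, and has none of them.

With P = (x,y,z)[φ] for a sentence φ, undecidability follows from Trakhtenbrot's theorem that finite satisfiability is undecidable [10]. For coNP-hardness, take P = σ_R((v₁,a,a) ⋈ … ⋈ (v_m,a,a)), where R is a propositional formula in the atoms v_i = a.

**Membership in coNP.** Let Q use only ⋈, ∪, σ and π. Each answer has a derivation of polynomial size that uses at most |Q| triples and is valid in every document containing them. Deleting triples cannot create support. So it suffices to witness each violation by polynomially many answers.

- A violation of incompatibility needs two answers.
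- If Γ has no splitting variable, keep two distinct members. For each variable not bound throughout Γ, also keep one member that does not bind it.
- A violation of (P1) needs one answer.
- If Γ violates (P2), keep two distinct members. For each t ∈ 𝒯(Q) that does not support Γ, also keep one member showing this.
- If Q is satisfiable and no t₀ ∈ 𝒯(Q) satisfies (P0), give one answer for satisfiability, and one document and answer for each t₀.

By Lemma 2, the last three cases cover all failures of pattern-sequentiality. ∎

## Appendix B. Proofs of the Union Width Results

### B.1 Proof of Theorem 3

Put k := n − h and t := k − h ≥ 1, and fix a prime q > n.

**The mapping set.** Choose a uniformly random list c₁,…,c_h of distinct elements of [n]. For each j ∈ [h], independently choose a uniformly random polynomial f_j over 𝔽_q of degree less than t + j − 1, subject to f_j(0) = c_j. Define a mapping μ by

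μ(x_i) := (f₁(i),…,f_h(i)) for i ∈ [n] − {c₁,…,c_h},

where we regard tuples as fresh IRIs. Let Ω be the set of all outcomes.

For 0 ≤ s < k put r(s) := max(0, s − t + 1), so that r(s) ≤ h. Interpolation gives two facts about any s points of [n].

- If j ≤ r(s), the values of f_j at these points determine f_j, and hence c_j.
- If j > r(s), these values are uniformly distributed on 𝔽_q^s, whatever c_j is.

**Incompatibility.** Distinct outcomes with the same domain are incompatible. Suppose that two compatible outcomes have different domains, with s common variables. Then t ≤ s < k. By the first fact, their lists share the first s − t + 1 entries. But only n − 2k + s = s − t variables are unbound in both, a contradiction.

**Sequential subsets are small.** Let u bind s < k variables, with Pr[μ ⊇ u] > 0. The event μ ⊇ u requires the list to avoid the indices in dom(u) and to start with the r(s) entries determined by u. By the two facts, the event has the same probability for every such list.

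Conditioned on μ ⊇ u, the other h − r(s) entries are therefore uniform among the remaining n − s − r(s) indices. So every x ∉ dom(u) satisfies

Pr[x ∈ dom(μ) | μ ⊇ u] ≤ ρ_s := (k − s)/(n − s − r(s)).

We claim that, if Γ ⊆ Ω_u is sequential and u binds s variables, then

Pr[μ ∈ Γ | μ ⊇ u] ≤ ρ_s ρ_{s+1} ⋯ ρ_{k−1}.

We use downward induction on s. The cases s = k and Γ = ∅ are trivial. Otherwise some x ∉ dom(u) is bound throughout Γ: a splitting variable if |Γ| ≥ 2, and any remaining variable of the only member if |Γ| = 1. The conditional probability that μ binds x is at most ρ_s. Conditioning further on the value of x and applying the induction hypothesis proves the claim.

Taking u empty, we see that at least 1/(ρ₀⋯ρ_{k−1}) sequential sets are needed to cover Ω. The numerators of the ρ_s multiply to k!. The denominators are n, n−1, …, 2h+1 for s < t, and 2h−1, 2h−3, …, 1 for s ≥ t. Therefore

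1/(ρ₀⋯ρ_{k−1}) = (1/k!) · (n!/(2h)!) · ((2h)!/(2^h h!)) = C(n,h)/2^h.

**The query.** Let U′ be the query U of Section 4 with a filter stating that exactly k variables are bound. Counting has Boolean formulas of polynomial size. Put

Q := U′ ∖ ⋃_{i∈[n]} (σ_{bnd(x_i)}(U′) ⋈ σ_{¬bnd(x_i)}(U′)).

Two distinct compatible answers of U′ have different domains. Their union then occurs on the right, and both are removed. So Q has the incompatibility property. On a document storing Ω, the right side is empty and Q returns Ω. By Theorem 1(2), uw(Q) ≥ C(n,h)/2^h.

For the projection-free version, let φ_Y define the answers of Q with domain Y, and let b be a new IRI. Take the union of the expressions (⋈_{x∈Y} (x,b,b))[φ_Y] over all Y of size k. This query always returns a subset of the answers of Q. It returns Ω once the triples (v,b,b), for all values v of Ω, are added to the document. ∎

### B.2 Proof of Theorem 4

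We use the following form of [12, Theorem 1.1].

> There is a constant K ≥ 1 with the following property. Let ℱ be an upward closed family of subsets of a finite set X, with ℱ ≠ ∅ and ℱ ≠ 2^X. Let its minimal members have size at most ℓ, where ℓ ≥ 2. Let p_c be the value of p at which a p-random subset of X lies in ℱ with probability 1/2. Then, for every p ≤ p_c/(K log ℓ), there is a family 𝒢 such that every member of ℱ contains a member of 𝒢, and Σ_{G∈𝒢} p^|G| ≤ 1/2.

Let Q have the incompatibility property and put X := pv(Q).

**Lemma 3.** Let W ⊆ X, m ≥ 1, ℓ ≥ max(m,2) and L := 2K log ℓ. The answers μ with W ⊆ dom(μ) and |dom(μ) − W| ≤ m are expressed by a union of at most (3L)^m Ã-expressions.

*Proof.* Let ℋ be a nonempty family of nonempty, pairwise intersecting subsets of X, each of size at most m. Its upward closure never contains both a set and its complement, so p_c ≥ 1/2. We obtain a family 𝒢(ℋ) with Σ L^(−|G|) ≤ 1/2 such that each member of ℋ contains a member of 𝒢(ℋ).

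The members of 𝒢(ℋ) are nonempty, and at most L^j/2 of them have size j. Label those of size j by pairs (j,l) with 1 ≤ l ≤ L^j/2. Fix these choices for every ℋ, independently of the document.

Let Ω be the set of answers described in the lemma. For a proper restriction u of a member of Ω, with W ⊆ dom(u), put

ℋ(u) := {dom(μ) − dom(u) : μ ∈ Ω_u}.

By incompatibility, u ∉ Ω and distinct members of Ω_u conflict outside dom(u). Hence ℋ(u) is a family of the kind above.

We say that μ ∈ Ω *follows* a word (j₁,l₁)…(j_r,l_r) if there is a chain

μ|W = u₀ ⊂ u₁ ⊂ … ⊂ u_r = μ

in which dom(u_i) − dom(u_{i−1}) is the member of 𝒢(ℋ(u_{i−1})) labeled (j_i,l_i). Every μ ∈ Ω follows a word with j₁ + … + j_r ≤ m.

The mappings that follow a fixed word form a sequential set. Indeed, given at least two of them, take the first i at which their u_i are not all equal. These u_i have a common domain, which is W or is determined by the common u_{i−1}. This domain contains a splitting variable.

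The mappings that follow a fixed word also form a definable family, because ℋ(u) is determined by finitely many first-order conditions on u. By Lemma 1(3) and Theorem 1(2), one Ã-expression per word suffices.

The number of words with j₁ + … + j_r = s ≥ 1 is at most

L^s Σ_r C(s−1, r−1) 2^(−r) ≤ (3L/2)^s.

Including the empty word, there are at most (m+1)(3L/2)^m ≤ (3L)^m words. ∎

Part (1) of the theorem is the case W = ∅ and m = ℓ = k.

For part (2), let ℓ := n and m := ⌊n/(18L)⌋, with n so large that m ≥ 1. Let Y ⊆ X with |Y| ≥ n/3. A uniformly random W ⊆ X satisfies W ⊆ Y and |Y − W| = m with probability

C(|Y|,m)/2^n ≥ (n/(3m))^m/2^n ≥ (6L)^m/2^n =: p.

Among ⌈n/p⌉ independent choices of W, none works for Y with probability at most e^(−n). Since 2^n e^(−n) < 1, some list of ⌈n/p⌉ sets works for all such Y.

Lemma 3 now covers the answers that bind at least n/3 variables with at most ⌈n/p⌉(3L)^m ≤ (n+1)2^(n−m) expressions. The other answers have at most 2^(0.92n) domains, and we use one table for each. As m = Ω(n/log n), the claim follows. ∎

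## Appendix C. Proof of the Outer Join Bounds (Theorem 5)

### C.1 The Upper Bound

In the construction (∗) of Appendix A.2, let x₀ be the first variable of the order. All nodes other than the root then bind x₀. We can therefore start with the table of nodes with domain {x₀} and use only domains containing x₀. There are 2^n such domains, and the tables contain no outer joins. This proves part (1).

### C.2 Layered Mapping Sets

For binary strings, p ⊑ q means that p is a prefix of q, and p ∧ q is their longest common prefix. We treat two layouts of variables simultaneously. For |p| ≤ n, let

- X_p := {x₀} ∪ {x_i : p_i = 1} in layout I,
- X_p := {x₀} ∪ {x_i : p_i = 1} ∪ {y_i : p_i = 0} in layout II.

For |p| < n put x(p) := x_{|p|+1}. Thus x(p) ∈ X_q if p1 ⊑ q, and x(p) ∉ X_q if p0 ⊑ q.

A mapping has *type* b ∈ {0,1}^n if its domain is X_b. A mapping set is *layered* if all its members have a type, and any two members of different types b, b′ disagree somewhere on X_{b∧b′}.

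Layered sets are sequential. This is clear for a subset with a single type. Otherwise, let p be the longest common prefix of all its types. All members bind X_p, and two of them disagree there.

**Lemma 4.** For every r there is a finite layered set Ω with the following property. For every coloring of Ω with r colors, there are colors τ(b), for b ∈ {0,1}^n, such that, for all b ≠ b′ and all z ∈ X_{b∧b′}, some μ, ν ∈ Ω

- have types b, b′ and colors τ(b), τ(b′), respectively, and
- agree on all common variables other than z.

*Proof.* We use the theorem of Nešetřil–Rödl and Abramson–Harrington [11, 7]. It states that, for finite linearly ordered relational structures 𝐀 and 𝐁 and any r, there is a finite ordered structure 𝐂 such that every r-coloring of the embeddings of 𝐀 into 𝐂 is constant on the embeddings into some copy of 𝐁. Embeddings preserve the order and preserve and reflect all relations.

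Order the variables by x₀ < x₁ < y₁ < x₂ < …. For each p with |p| < n take a relation symbol R_p of arity |X_p|. Let 𝐀_b have universe X_b. If p1 ⊑ b, then R_p consists of the increasing enumeration of X_p. Otherwise R_p is empty.

For each triple (b,b′,z) as in the lemma, form the union of 𝐀_b and a copy of 𝐀_{b′} in which z is renamed to a new element z′. Place z′ immediately after z in the order.

Both parts are induced substructures of this union. Indeed, suppose that the R_p-tuple of the second part lies within X_b. It then avoids z′, so z ∉ X_p. As p and b ∧ b′ are both prefixes of b′, it follows that p is a proper prefix of b ∧ b′. Hence p1 ⊑ b, and the tuple already belongs to 𝐀_b. The other direction is symmetric.

Let 𝐁 be the disjoint union of all these structures, ordered one after the other. Apply the theorem successively for each 𝐀_b. We obtain 𝐂 such that every coloring has a copy of 𝐁 in which the color of an embedding of 𝐀_b depends only on b. Call this color τ(b).

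Let Ω consist of all embeddings of the structures 𝐀_b into 𝐂, regarded as mappings. It is layered: for two members of different types b and b′, the relation R_{b∧b′} holds on the image of X_{b∧b′} under exactly one of them. The copy of 𝐁 supplies the required pairs μ, ν. ∎

### C.3 The Lower Bound

**Lemma 5.** Let E ∈ Ã^⟗. Suppose that every finite layered set, after renaming its values injectively to fresh IRIs, is contained in ⟦E⟧_D for some D. Then E contains at least 2^n − 1 outer joins.

*Proof.* In the syntax tree of E, delete the right operands of ∖, and regard unions and projections as leaves. All leaves are now tables. Take Ω from Lemma 4 for r = 2^|E|, and take D with Ω ⊆ ⟦E⟧_D.

**Derivations.** For each μ ∈ Ω we fix a derivation, which assigns an answer μ^v ⊆ μ to some of the nodes v. The root receives μ. Nodes σ and ∖ pass their mapping to their child. At a node ⋈, ⟕ or ⟗ there are two possibilities.

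- The mapping is the union of answers of the two operands, which receive these answers.
- The mapping is an answer of one operand and is incompatible with all answers of the other. Only the former operand receives it. This can happen only at an outer join.

We say that μ *uses* v if μ^v is defined. The set of used nodes determines each dom(μ^v), as the union of the variable sets of the used leaves below v.

Color μ by its set of used nodes, and let τ be as in Lemma 4. Call a type b a *user* of v if v ∈ τ(b). In that case let Y_v(b) ⊆ X_b be the corresponding domain.

*Claim.* Let v have operands A and B, in either order. If b uses B, and b′ uses v but not B, then v is an outer join, b′ uses A, and

X_{b∧b′} ⊆ Y_B(b) ∩ Y_A(b′).

Only the inclusion needs an argument. Given z ∈ X_{b∧b′}, take μ and ν from Lemma 4. The mapping ν^A is incompatible with all answers of B, and in particular with μ^B. They can conflict only on z, so both bind z. This proves the claim.

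**Decisions.** Let I(v) be the set of strings p, with |p| < n, for which v has users b and b′ such that

p1 ⊑ b, p0 ⊑ b′ and x(p) ∈ Y_v(b).

At the root, I(v) contains all 2^n − 1 strings. At a leaf it is empty, since there Y_v(b) = Y_v(b′) ⊆ X_{b′}. Nodes σ and ∖ do not change it. It therefore suffices to show that a node v with operands A and B satisfies

|I(v)| ≤ |I(A)| + |I(B)| + ε,

where ε = 1 for an outer join and ε = 0 for ⋈.

Put N := I(v) − (I(A) ∪ I(B)). We may assume N ≠ ∅. Let p ∈ N have witnesses b and b′. Then x(p) lies in the domain of b at one of the operands, say B. Since p ∉ I(B), the type b′ does not use B. By the claim, v is an outer join, and we obtain:

(†) For each p ∈ N, each of A and B has a user that extends p and whose domain at that operand contains X_p.

*The strings p1, for p ∈ N, are pairwise incomparable.* Otherwise p1 ⊑ q for some p, q ∈ N, so x(p) ∈ X_q. The node v has a user extending p0, which uses at least one operand. By (†) for q, this operand also has a user that extends p1 and whose domain there contains x(p). Thus p ∈ I(A) ∪ I(B), a contradiction.

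These |N| strings are hence the leaves of a binary tree with |N| − 1 branching nodes.

*Each branching node s lies in I(A) ∩ I(B).* Choose p, q ∈ N with s1 ⊑ p1 and s0 ⊑ q1. Then s0 ⊑ q, so by (†) both operands have users extending s0. If s = p, these users and the witness b for p would put p into I(A) or I(B). Hence s1 ⊑ p, and x(s) ∈ X_p. Now (†) for p gives s ∈ I(A) ∩ I(B).

We conclude that |N| ≤ |I(A) ∩ I(B)| + 1, and therefore

|I(v)| ≤ |I(A) ∪ I(B)| + |N| ≤ |I(A)| + |I(B)| + 1. ∎

### C.4 The Queries

**Part (2).** We use layout I. With a variable r and distinct IRIs p₀,…,p_n, put

U₀ := π_{x₀,…,x_n}((r,p₀,x₀) ⟕ (r,p₁,x₁) ⟕ … ⟕ (r,p_n,x_n)),

V_i := π_{x₀,…,x_{i−1}}(σ_{bnd(x_i)}(U₀)) ⋈ π_{x₀,…,x_{i−1}}(σ_{¬bnd(x_i)}(U₀)),

Q := U₀ ∖ π_∅(V₁ ∪ … ∪ V_n).

Every answer of U₀ has a type. If two answers of different types b, b′ agree on X_{b∧b′}, then V_i is nonempty for i = |b ∧ b′| + 1. Conversely, an answer of V_i arises from two such answers of U₀.

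So Q returns the result of U₀ if that result is layered, and nothing otherwise. Hence Q is sequential, has size O(n²), and can return every finite layered set. Lemma 5 applies to each equivalent Ã^⟗-expression.

**Part (3).** We use layout II. Let a and e be distinct IRIs, where e serves as padding. Put

M(z) := σ_{¬(z=e)}(z,a,a) and P(z) := σ_{z=e}(z,a,a),

G := (e,a,a) ⋈ M(x₀) ⋈ (⋈_{j∈[n]} (M(x_j) ∪ M(y_j))),

G_i := M(x₀) ⋈ (⋈_{j∈[i]} ((M(x_j) ⋈ P(y_j)) ∪ (P(x_j) ⋈ M(y_j)))).

Each answer μ of G has a type and is compatible with exactly one answer μ̂_i of G_i. This answer agrees with μ on the variables of index at most i that μ binds, and maps the other variables of index at most i to e.

For i ∈ [n], let K_i be the join of the patterns (r,p_{i,z},z) over all layout variables z of index less than i. Here r is a further variable and the p_{i,z} are distinct new IRIs. Put c_i(μ) := 1 if μ̂_{i−1} is compatible with an answer of K_i, and c_i(μ) := 0 otherwise. Finally, let

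B_i := (σ_{x_i=e}(G_i) ⋈ K_i) ∪ (σ_{y_i=e}(G_i) ∖ K_i),

Q′ := G ∖ (B₁ ∪ … ∪ B_n).

This query is projection-free and has size O(n²). An answer μ of G of type b is compatible with an answer of B_i exactly when b_i ≠ c_i(μ). So Q′ keeps those μ with b_i = c_i(μ) for all i. Since c_i(μ) depends only on the variables of index less than i, the result is layered, and hence sequential.

Moreover, the pattern (z,a,a) supports every set of answers that all bind z. Thus Q′ is pattern-sequential with t₀ = (x₀,a,a). By Theorem 1(1) it has an equivalent in 𝔸⁻.

Now let Ω be a finite layered set whose values are fresh IRIs. Let D contain (v,a,a) for v = e and for all values v of Ω. For every μ ∈ Ω of type b and every i with b_i = 1, store μ̂_{i−1} under the predicates p_{i,z} with a fresh subject. Since Ω is layered, c_i(μ) = b_i for all μ ∈ Ω and all i. Hence Ω ⊆ ⟦Q′⟧_D, and Lemma 5 completes the proof. ∎
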